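# How the Causal Mask Lowers the Query–Key Threshold for Gradient Explosion in Deep Attention Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent one-layer analysis proposes $(2\ln T)^{1/4}$ as an upper reference for the query–key (QK) initialization scale $\sigma_{qk}$ at sequence length $T$, under both full and causal attention. We determine how far this reference extends through depth. We study attention-only Pre-Norm stacks on independent Gaussian tokens, sending to infinity first the width, then the depth or the number of heads, and finally $T$.

For full attention the reference is exact: any fixed factor below it, the gradient gain matches the forward growth uniformly in depth. For causal attention with residual scale proportional to $L^{-1/2}$ at depth $L$, we compute the growth exponent of the gain and obtain a sharp threshold $(\lambda_c(\tau)\ln T)^{1/4}$, where $\tau$ is the total residual variance relative to the input variance. We prove that $\lambda_c(\tau)=2$ exactly when $\tau\le3(1-\ln2)\approx0.92$, and that $\lambda_c(\tau)\sim3/\ln\tau$ as $\tau\to\infty$. Between this threshold and the reference, the one-layer multiplier vanishes at every depth while the end-to-end gain is polynomial in $T$. With unscaled residuals and many heads, every fixed positive fraction of the reference produces polynomial explosion within $O(\ln T)$ causal layers.

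## 1 Introduction

The scale of the query and key weights decides whether attention spreads over the context or concentrates on a few tokens, and concentrated attention is associated with unstable training (Zhai et al., 2023). At initialization, Giorlandino & Goldt (2026) locate the concentration transition at logit variance $2\ln T$. Anonymous (2026) shows that the gradient multiplier of one full-attention layer grows at least like $\ln T$ beyond the same point, and derives the upper reference $\sigma_{qk}=(2\ln T)^{1/4}$. Language models, however, are deep and causally masked. This raises a question: *does staying below the reference control the gradient of the whole stack?*

There are two reasons to expect that it does, both given by Anonymous (2026). Under a moment closure, the effective logit variance does not increase with depth. Under a causal mask, any fixed quantile of the row-wise concentration boundaries is $(2+o(1))\ln T$. That work therefore keeps one reference for both masks, and leaves the causal backward recurrence open. Appendix A discusses further related work.

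We derive a closed recurrence for the gradient gain under either mask and analyze it for long sequences. All results concern the model and limits of Section 2.

Our main finding is a separation between the masks. For full attention, the reference is the exact threshold (Theorem 4.1). For causal attention it can fail by a wide margin. Write $\sigma_{qk}^4=\lambda\ln T$ with $\lambda<2$. Only the first $T^{\lambda/2}$ rows are concentrated, and one layer amplifies them only logarithmically, so a one-layer average does not see them. Through depth, their amplification compounds to a power of $T$ that can outweigh their rarity.

For residual scale proportional to $L^{-1/2}$ we determine this power exactly (Theorem 4.2), and with it the causal threshold (Theorem 4.3). For unscaled residuals we prove a lower bound showing that logarithmically many layers suffice for explosion (Theorem 5.1).

In summary, no reference of the form $c(\ln T)^{1/4}$ with $c>0$ controls causal stacks of all depths. This is consistent with the one-layer theorem of Anonymous (2026) and with its advice to prefer small QK scales.

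## 2 Preliminaries

**Attention stack and initialization.** Let $X^0\in\mathbb R^{T\times d}$ have independent $\mathcal N(0,1)$ entries. For $0\le\ell<L$, let $Y^\ell=\mathrm{Norm}(X^\ell)$ be the token-wise RMS normalization, and set

$$X^{\ell+1}=X^\ell+\sqrt{\eta/H}\,\sum_{h=1}^H A^{\ell,h}Y^\ell W_V^{\ell,h},\qquad A=\mathrm{softmax}(G),\quad G=\frac{YW_QW_K^\top Y^\top}{\sqrt{d_h}}.\tag{1}$$

Row $t$ uses all keys under *full* attention and keys $i\le t$ under *causal* attention. All weights are independent centered Gaussians. The entries of $W_Q,W_K\in\mathbb R^{d\times d_h}$ have variance $\sigma_{qk}^2/d$, and those of $W_V\in\mathbb R^{d\times d}$ have variance $1/d$.

A stack with residual scale $\alpha$, value scale $\sigma_V$ and input variance $r_0$ rescales to (1) with $\eta=\alpha^2\sigma_V^2/r_0$. We write

$$\gamma:=\sigma_{qk}^4,\qquad \tau:=\eta L,$$

and call $\tau$ the *effective depth*.

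**Gradient gain.** We study

$$\widehat\chi:=\frac1{Td}\Big\|\frac{\partial X^L}{\partial X^0}\Big\|_F^2 .$$

This is the mean squared RMS of the input gradient when the upstream gradient is an independent standard Gaussian matrix. If the upstream rows instead have common correlation $\dot c\in[0,1)$, that mean is at least $(1-\dot c)\widehat\chi$, so our explosion results also apply.

**Two limits.** We first let $d,d_h\to\infty$ with $d/d_h$ fixed, and then take one of the following limits.

- The *deep limit* sends $L\to\infty$ with $\eta=\tau/L$ and any fixed $H$, including $H=1$.
- The *many-head limit* sends $H\to\infty$ with $L$ and $\eta$ fixed.

Asymptotics in $T$ and $\gamma$ are taken last.

**Statistics of one row.** For a probability vector $a$, let $J(a)=\mathrm{Diag}(a)-aa^\top$. For $\theta\ge0$, define

$$\mu(\theta)=\min\{1,\sqrt{2\theta}\},\qquad u(\theta)=1-\mu(\theta),\qquad j(\theta)=\tfrac13\mu(\theta)u(\theta).$$

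Let $a=\mathrm{softmax}(\sqrt\gamma z)$ with $z\sim\mathcal N(0,I_n)$. This is the random energy model of Derrida (1981). For fixed $\theta=\ln n/\gamma\ne1/2$, the moments $\mathbb E\sum a_i^2$, $\mathbb E\sum a_i^3$ and $\mathbb E(\sum a_i^2)^2$ converge to $u$, $u(2-\mu)/2$ and $u(3-2\mu)/3$, respectively (Anonymous, 2026, Eqs. (6) and (99)).

Each moment is nondecreasing in $\gamma$, by convexity of the log-partition function. The limits vary continuously between $0$ and $1$, so the convergence is uniform. Thus, uniformly in $\gamma>0$ as $n\to\infty$,

$$\mathbb E\|a\|^2=u(\ln n/\gamma)+o(1),\qquad \mathbb E\|J(a)\|_F^2=j(\ln n/\gamma)+o(1).\tag{2}$$

By Eqs. (92)–(97) of the same paper, for each $\lambda<2$ there is $c>0$ such that, for large $n$,

$$\mathbb E\|J(a)\|_F^2\le\mathbb E\|a\|^2\le n^{-c}\qquad\text{whenever }\gamma\le\lambda\ln n.\tag{3}$$

## 3 A Basis: A Closed Recurrence for Masked Attention

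The mask destroys token symmetry, so we track two $T\times T$ matrices. The first, $\Sigma$, is the Gram matrix of the tokens. The second, $\Delta$, is the Gram matrix of an infinitesimal input perturbation propagated through the stack. Put

$$r_t=\Sigma_{tt},\quad R=\mathrm{Diag}(r_t),\quad C=R^{-1/2}\Sigma R^{-1/2},\quad \widetilde\Delta=R^{-1/2}\Delta R^{-1/2}.$$

Given $C$, let $G$ be centered Gaussian with $\mathbb E[G_{ti}G_{t'i'}]=\gamma C_{tt'}C_{ii'}$. Let $a_t\in\mathbb R^T$ be the softmax of its row $t$, with zeros at masked keys, and let $J_t=J(a_t)$. The value, query and key paths act on symmetric matrices by

$$\begin{aligned}
\mathcal V(B)_{tt'}&=\mathbb E[a_t^\top Ba_{t'}],\\
\mathcal Q(B)_{tt'}&=\gamma B_{tt'}\,\mathbb E\operatorname{tr}(J_tCJ_{t'}C),\\
\mathcal K(B)_{tt'}&=\gamma C_{tt'}\,\mathbb E\operatorname{tr}(J_tCJ_{t'}B).
\end{aligned}$$

**Theorem 3.1** (Gain recurrence, proof in Appendix C)**.** *Fix $T$, $\gamma$ and either mask. In the deep limit, let $(\Sigma,\Delta)$ solve*

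$$\frac{d\Sigma}{ds}=\mathcal V(C),\qquad \frac{d\Delta}{ds}=(\mathcal V+\mathcal Q+\mathcal K)(\widetilde\Delta),\qquad \Sigma(0)=\Delta(0)=I,\tag{4}$$

*up to $s=\tau$. In the many-head limit, take $L$ Euler steps of size $\eta$ for (4). In either iterated limit, $\mathbb E|\widehat\chi-\chi|\to0$, where $\chi:=\operatorname{tr}\Delta/T$ is evaluated at the final depth.*

The theorem needs no fresh-weight or path-orthogonality assumption. Since the limit is deterministic, the explosions below occur for typical weights and not only in expectation. For full attention with equicorrelated tokens, pairing $(\mathcal V+\mathcal Q+\mathcal K)(I)/T$ with the upstream correlation matrix recovers Eq. (10) of Anonymous (2026).

We compare $\chi$ with two other quantities:

$$\bar r:=\frac{\operatorname{tr}\Sigma}{T}\le1+\tau,\qquad \chi^{\rm att}(s):=\frac1T\operatorname{tr}\big[(\mathcal V+\mathcal Q+\mathcal K)(I)\big].$$

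The first is the forward growth. We always have $\chi\ge\bar r$, with equality at $\gamma=0$. The second is the one-layer multiplier of the attention branch at depth $s$, for an isotropic upstream gradient.

## 4 Transition Through Depth: Explosion Below the Reference

We first show that depth does not move the threshold of full attention.

**Theorem 4.1** (Full attention, proof in Appendix E.1)**.** *Let $T\to\infty$.*

*(a) Fix $\lambda<2$ and suppose $\gamma\le\lambda\ln T$. Then $\chi/\bar r\to1$. The convergence is uniform over $\tau$ in the deep limit, and uniform over $L$ in the many-head limit with fixed $\eta$.*

*(b) Fix $\lambda>2$ and $\tau>0$, and let $\gamma=\lambda\ln T$. In the deep limit,*

$$\frac{\ln\chi}{\ln T}\to\frac{2\sqrt{2\lambda}}3\ln\Big(1+\big(1-\sqrt{2/\lambda}\big)\tau\Big)>0.$$

Under the causal mask, a token's behavior depends on its logarithmic position $\theta_t:=\ln t/\gamma$. Define the local rate and the associated variational problem by

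$$\kappa(\theta,s):=\frac{j(\theta)}{1+u(\theta)s},\qquad
\mathcal S(\tau,b):=\sup_{\theta(\cdot)}\Big\{\theta(0)+\int_0^\tau\Big[\kappa(\theta,s)+2\sqrt{\kappa(\theta,s)\,\theta'}\Big]ds\Big\}.\tag{5}$$

The supremum runs over nondecreasing, absolutely continuous paths $\theta:[0,\tau]\to[0,b]$.

**Theorem 4.2** (Causal growth exponent, proof in Appendix E.2)**.** *Consider causal attention in the deep limit with fixed $\tau>0$. If $T\to\infty$ and $\gamma/\ln T\to\lambda\in(0,\infty)$, then*

$$\frac{\ln\chi}{\ln T}\to\lambda\,\mathcal S(\tau,1/\lambda)-1.$$

The three terms in (5) have separate origins. The term $\theta(0)$ counts the tokens at which a perturbation can start. The term $\kappa$ comes from the query path, which amplifies a perturbation in place. The square root comes from the key path, which relays it to later tokens.

### 4.1 Locating the causal threshold

**Theorem 4.3** (Sharp causal threshold, proof in Appendix E.3)**.** *In the setting of Theorem 4.2, let $\lambda_c(\tau):=1/\mathcal S(\tau,1/2)\le2$.*

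*(a) If $\lambda<\lambda_c$, then $\chi\to1$. If $\lambda>\lambda_c$, then $\chi$ grows as a positive power of $T$. For $\lambda_c<\lambda\le2$,*

$$\chi=T^{\lambda/\lambda_c-1+o(1)}.$$

*(b) We have $\lambda_c(\tau)=2$ if and only if $\tau\le3(1-\ln2)$.*

*(c) We have*

$$\max_{0\le\mu\le1}\Big\{\frac{\mu^2}2+\frac\mu3\ln\big(1+(1-\mu)\tau\big)\Big\}\le\frac1{\lambda_c(\tau)}\le\Big(\sqrt{\tfrac12}+\sqrt{\tfrac13\ln(1+\tau)}\Big)^2.$$

*In particular, $\lambda_c(\tau)\sim3/\ln\tau$ as $\tau\to\infty$.*

*(d) For every $\lambda<2$, $\sup_{s\le\tau}\chi^{\rm att}(s)\to0$.*

Parts (a) and (d) show that testing layers one at a time misses the explosion throughout $\lambda_c<\lambda<2$.

Unit-variance inputs with $\alpha=L^{-1/2}$ and $\sigma_V=1$ give $\tau=1$, just past the critical depth. The shift there is small: $1.9<\lambda_c(1)<2$. Smaller embeddings increase $\tau$, and part (c) gives, for example, $\lambda_c(100)<0.89$.

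## 5 Explosion at Logarithmic Depth Without Residual Scaling

The deep limit uses infinitely many layers. When the residual branch is not scaled down with depth, logarithmically many are enough.

**Theorem 5.1** (Finite-depth lower bound, proof in Appendix E.4)**.** *Consider causal attention in the many-head limit, and fix $\eta,K>0$. As $\gamma\to\infty$, uniformly over $T\ge e^{\gamma/2}$ and $1\le L\le\gamma^K$,*

$$\ln(T\chi)\ge(1-o(1))\Big[\frac\gamma2+\sum_{\ell=1}^L\ln\Big(1+\frac\gamma{3\ell}\Big)\Big].$$

**Logarithmic depth.** Take $\gamma=\lambda\ln T$ with $0<\lambda<2$, and $L=\lceil\beta\ln T\rceil$. Evaluating the Riemann sum gives

$$\liminf_{T\to\infty}\frac{\ln\chi}{\ln T}\ge\frac\lambda2-1+\beta\ln\Big(1+\frac\lambda{3\beta}\Big)+\frac\lambda3\ln\Big(1+\frac{3\beta}\lambda\Big).$$

For every $\beta>0$, the right side is positive when $\lambda$ is close to $2$. For every $\lambda>0$, it is positive when $\beta$ is large. At $\lambda=\beta=1$ it exceeds $0.24$.

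**A smaller order of growth.** Take $L=\lceil\ln^2T\rceil$ and $\gamma=b\ln T/\ln\ln T$ with fixed $b>3$. Then $\chi\ge T^{b/3-1-o(1)}$, although $\sigma_{qk}=o((\ln T)^{1/4})$.

In both examples $\bar r$ is at most polylogarithmic in $T$. Removing the mask gives $\chi/\bar r\to1$ by Theorem 4.1(a).

## 6 Conclusion and Discussion

In the limits studied here, $(2\ln T)^{1/4}$ is the exact threshold for deep full attention. In the deep causal limit it is exact only up to effective depth $3(1-\ln2)$. Beyond that depth, the threshold is set by the early part of the context.

These results are asymptotic, with width taken before sequence length, and we report no experiments. They do not cover MLP blocks, positional encodings, correlated inputs or training. Theorem 5.1 is only a lower bound, and the largest causal QK scale that keeps $\chi/\bar r$ bounded at all depths remains open.

## A Additional Related Works

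**Sequence length and concentration.** The closest work is Anonymous (2026), which builds on Giorlandino & Goldt (2026) and supplies the one-row limits behind (2) and (3). Chen et al. (2026) study a length-dependent Jacobian transition with identity projections. Yang (2026) compares the two masks for the output of one layer in fixed dimension.

**Propagation through depth.** The mean of our gain is the averaged partial Jacobian norm of Doshi et al. (2023). Cowsik et al. (2025) and Alekseev (2026) follow Jacobian norms through deep bidirectional Transformers, using token symmetry and uniform attention in the backward calculation. Wide and many-head limits of attention go back to Hron et al. (2020), and Dinan et al. (2023) give second-moment formulas for nonuniform attention. Width limits with a causal mask also appear in arXiv:2612.43392. Theorem 3.1 is a limit of this familiar kind. Our main contribution is its long-sequence analysis.

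**Causal position bias.** Wu et al. (2025), Herasimchyk et al. (2026) and Chowdhury (2026) explain the influence of early tokens through products of attention matrices, that is, through the value path. In (4), the value path alone gives $\Delta=\Sigma$. The explosion proved here comes from the query and key paths.

## B Anatomy of the Causal Analysis

**First, late tokens stay nearly orthogonal.** The earliest tokens can become strongly correlated. A barrier argument confines this correlation to the first $e^{\sqrt\gamma}$ positions.

**Second, late rows have the statistics of independent logits.** We need individual entries of size $1/t$ and $1/t^2$, so we use a multiplicative Gaussian comparison.

**Third, the matrix recurrence reduces to a scalar one.** The key path has entries of both signs, so an entrywise lower bound is unavailable. We bound it in the positive semidefinite (PSD) order, using the fact that most of its Hermite mass lies at high degree.

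**Finally, the scalar system is a sum over increasing paths.** Its exponent follows from a block argument like the one used for longest increasing subsequences by Deuschel & Zeitouni (1995).

## C Proof of the Gain Recurrence

We use the standard Gaussian interpolation formula. If $G_x$ is centered Gaussian with covariance $(1-x)K_0+xK_1$, and $f$ is smooth with polynomially bounded derivatives, then

$$\frac d{dx}\mathbb Ef(G_x)=\frac12\sum_{i,i'}(K_1-K_0)_{ii'}\,\mathbb E\,\partial_i\partial_{i'}f(G_x).\tag{6}$$

*Proof of Theorem 3.1.* Constants in this proof may depend on $T$, $\gamma$ and $\tau$. Let $Z^0$ be an independent standard Gaussian matrix, and let $Z^\ell$ be the derivative of $X^\ell$ in direction $Z^0$. Primes denote this directional derivative. Then $\widehat\chi$ is the conditional expectation of $\|Z^L\|_F^2/(Td)$ given $X^0$ and the weights. It suffices to prove $L^1$ convergence of the latter quantity.

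**Width limit.** Let $S^\ell$ be the Gram matrix of the $2T$ rows of $X^\ell$ and $Z^\ell$, divided by $d$. Its blocks are $\Sigma$, $\Delta$ and $\Xi=ZX^\top/d$, and $S^0\to I$. We have

$$Y_t'=r_t^{-1/2}\big(Z_t-\Xi_{tt}X_t/r_t\big),$$

so the Gram matrix of $(Y,Y')$ is a smooth function of $S$.

Given the earlier layers, the pair $(G,G')$ of a head is $d_h^{-1/2}$ times a sum of $d_h$ independent, identically distributed centered vectors. Their law depends only on $S$, and their third moments are locally bounded. The central limit theorem therefore applies locally uniformly in $S$.

Given the logits as well, the increment of $(X,Z)$ has independent centered Gaussian columns with covariance $\frac\eta H\sum_hF^h$. Here $F^h$ is the normalized Gram matrix of the rows of $AY$ and $A'Y+AY'$ in head $h$. By the law of large numbers over columns, $(S^\ell)_{\ell\le L}$ converges in law to the Markov chain

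$$S^{\ell+1}=S^\ell+\frac\eta H\sum_hF^h,\qquad S^0=I,\tag{7}$$

whose heads use conditionally independent Gaussian pairs $(G,G')$.

The second moments remain bounded along this limit. Indeed, Gaussian moment bounds give, for every $p\ge1$,

$$\mathbb E[(\operatorname{tr}\Delta^{\ell+1})^p\mid\text{past}]\le K_p\big(1+\max_t1/r_t^\ell\big)^p(\operatorname{tr}\Delta^\ell)^p.$$

Each token's increment is conditionally rotation invariant, and $\|x\|^{-2p}$ is superharmonic when $d\ge2p+2$. Hence $\mathbb E(r_t^\ell)^{-p}\le\mathbb E(r_t^0)^{-p}$, which is bounded as $d\to\infty$. Hölder's inequality and induction on $\ell$ now bound every fixed moment of $\operatorname{tr}\Delta^L$ for large $d$.

**Second limit.** In the chain (7), $r_t\ge1$, $F\succeq0$ and $\mathbb E[(\operatorname{tr}F)^2\mid S]\le K(\operatorname{tr}S)^2$. So $\mathbb E(\operatorname{tr}S^L)^2$ is bounded uniformly in $H$ and $L$ at fixed $\tau$.

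The drift $\mathbb E[F\mid S]$ has linear growth and is locally Lipschitz by (6). The martingale part has $L^2$ norm $O(\eta\sqrt{L/H})$, which vanishes in both limits. Stop when $\operatorname{tr}S$ exceeds a large constant, and apply Doob's and Grönwall's inequalities. This gives convergence in probability to the differential equation driven by the drift, or to its Euler scheme. The moment bounds upgrade this to $L^1$.

**The drift.** Replacing $Z$ by $-Z$ reverses the cross block of both $S$ and the drift. By uniqueness, $\Xi\equiv0$ in the deterministic limit.

When $\Xi=0$, the rows of $Y'$ are orthogonal to those of $Y$ and have Gram matrix $\widetilde\Delta$. Moreover, $G'$ is independent of $G$, with

$$\mathbb E[G'_{ti}G'_{t'i'}]=\gamma\big(\widetilde\Delta_{tt'}C_{ii'}+C_{tt'}\widetilde\Delta_{ii'}\big).$$

Since $a_t'=J_tG_t'$, the diagonal blocks of the drift are $\mathbb E[ACA^\top]=\mathcal V(C)$ and $\mathbb E[A\widetilde\Delta A^\top+A'CA'^\top]=(\mathcal V+\mathcal Q+\mathcal K)(\widetilde\Delta)$. ∎

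**Positivity.** For $B\succeq0$, the matrix $(\operatorname{tr}(J_tCJ_{t'}B))_{t,t'}$ is the Gram matrix of the matrices $C^{1/2}J_tB^{1/2}$. By the Schur product theorem, $\mathcal Q$ and $\mathcal K$ preserve the PSD cone. So does $\mathcal V$.

Picard iteration, or induction for the Euler scheme, then gives a comparison principle in the PSD order for the linear equation of $\Delta$. In particular, $\Delta$ is nondecreasing and $\Delta\succeq\Sigma$. Also, $\mathcal V$ preserves entrywise nonnegativity, so $0\le C_{tt'}\le1$ and $1\le r_t\le1+s$.

## D Proofs for Causal Attention Statistics

Attention is causal throughout this appendix. Choose unit vectors $x_i$ with Gram matrix $C$. We can write $G_{ti}=\sqrt\gamma\langle q_t,x_i\rangle$, where the $q_t$ are jointly Gaussian with $\mathbb E[q_tq_{t'}^\top]=C_{tt'}I$. Put

$$m_t=\sum_ia_{ti}x_i,\quad \nu_t=1-\|m_t\|^2,\quad p_t=\mathbb Ea_t,\quad M_t=\mathbb E[J_tCJ_t],\quad D_t=\Delta_{tt}.$$

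Direct expansion gives

$$(J_tCJ_t)_{ii'}=a_{ti}a_{ti'}\langle x_i-m_t,\,x_{i'}-m_t\rangle,\tag{8}$$

$$\frac{dD_t}{ds}=\mathcal V(\widetilde\Delta)_{tt}+\gamma\operatorname{tr}(M_tC)\frac{D_t}{r_t}+\gamma\operatorname{tr}(M_t\widetilde\Delta),\qquad\frac{dr_t}{ds}=\mathbb E\|m_t\|^2.\tag{9}$$

All three terms in $dD_t/ds$ are nonnegative. By convexity, $\mathcal V(B)_{tt}\le\sum_ip_{ti}B_{ii}$ for $B\succeq0$.

Let $f^{[k]}$ denote the degree-$k$ Hermite component of $f$. Mehler's formula and hypercontractivity (Janson, 1997) give

$$\mathbb E\langle f(q_t),g(q_{t'})\rangle=\sum_{k\ge0}C_{tt'}^k\langle f^{[k]},g^{[k]}\rangle_{L^2},\qquad\sum_{k<k_0}\|f^{[k]}\|_2^2\le3^{k_0}\|f\|_{4/3}^2.\tag{10}$$

The inequality holds for vector-valued $f$ because the Ornstein–Uhlenbeck operator $P$ satisfies $\|Pf\|\le P\|f\|$ pointwise.

### D.1 General bounds

**Lemma D.1.** *For every correlation matrix $C$ with nonnegative entries:*

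*(a) $\gamma\,\mathbb E\nu_t\le\sqrt{2\gamma\ln t}$;*

*(b) $J_tCJ_t\preceq\nu_t\,\mathrm{Diag}(a_t)$;*

*(c) $\mathcal V(C)_{tt'}\le p_t^\top Cp_{t'}+C_{tt'}$.*

*Proof.* Gaussian integration by parts gives $\gamma\mathbb E\nu_t=\mathbb E\sum_ia_{ti}G_{ti}\le\mathbb E\max_{i\le t}G_{ti}$, which proves (a). For (b), Cauchy–Schwarz gives $\|\sum_ia_{ti}y_i(x_i-m_t)\|^2\le\nu_t\sum_ia_{ti}y_i^2$. For (c), apply (10) to $m_t$ and $m_{t'}$, whose norms are at most one, and separate the term $k=0$. ∎

Parts (a) and (b) bound $dD_t/ds$ by $(1+2\sqrt{2\gamma\ln t})\max_{i\le t}D_i$. Hence

$$D_t(s)\le\exp\big(s(1+2\sqrt{2\gamma\ln t})\big).\tag{11}$$

**Lemma D.2** (Multiplicative comparison)**.** *Let $f$ be a product of $k$ coordinates of a softmax, with repetitions allowed. If the covariances of centered Gaussian vectors $G$ and $G^\circ$ differ entrywise by at most $\varepsilon$, then*

$$|\ln\mathbb Ef(G)-\ln\mathbb Ef(G^\circ)|\le(2k^2+k)\varepsilon.$$

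*Proof.* The gradient of $\ln f$ has $\ell_1$ norm at most $2k$. Its Hessian is $-kJ$, whose entries have absolute sum at most $2k$. Thus $\sum_{i,i'}|\partial_i\partial_{i'}f|\le(4k^2+2k)f$. Integrate (6). ∎

**Lemma D.3** (Small sets receive little attention)**.** *For each $\delta\in(0,1/8)$ there are $c>0$ and $t_*$ such that the following holds for all $\gamma>0$ and $t\ge t_*$. Suppose $0\le C_{ii'}\le\delta$ whenever $t/2<i\le t$, $i'\le t$ and $i\ne i'$. Then $\sum_{i\in I}p_{ti}\le t^{-c}$ for every set $I$ of at most $t^{1-7\delta}$ keys.*

*Proof.* Let $B=(t/2,t]$. First suppose $\gamma\le2\ln t$. The weight $a_{ti}$ is at most the weight of $i$ in the softmax over $B\cup\{i\}$. Comparing with independent logits by Lemma D.2 gives $p_{ti}\le2e^{3\gamma\delta}/t\le2t^{6\delta-1}$, which suffices.

Now suppose $\gamma>2\ln t$. Put $b=\sqrt{2\ln t}$ and $z_i=G_{ti}/\sqrt\gamma$. By Markov's inequality, $\sum_{i\in I}e^{bz_i}\le t^{2-6\delta}$ with probability at least $1-t^{-\delta}$.

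By Slepian's inequality (Slepian, 1962), $\max_Bz_i$ stochastically dominates $\sqrt\delta\,g_0+\sqrt{1-\delta}\max_Bg_i$, for independent standard Gaussians $g_i$. Since $\sqrt{1-\delta}>1-\delta$, Gaussian tail bounds give $\max_Bz_i\ge(1-\delta)b$ with probability at least $1-t^{-c'}$, for some $c'(\delta)>0$.

On both events, using $b/\sqrt\gamma\le1$,

$$\sum_{i\in I}a_{ti}\le\sum_{i\in I}a_{ti}^{\,b/\sqrt\gamma}\le\sum_{i\in I}e^{b(z_i-\max_Bz)}\le t^{-4\delta}.\qquad∎$$

### D.2 Decorrelation through depth

By causality, the first $T_1$ tokens form a closed system. Define its clock by

$$\Lambda=\int_0^s\frac{ds'}{\min_{t\le T_1}r_t(s')},$$

or by $\Lambda=\sum_{\ell'<\ell}\eta/\min_{t\le T_1}r_t^{\ell'}$ for the Euler scheme.

**Lemma D.4.** *Fix $K>0$, and let $\gamma$ be sufficiently large in terms of $K$. As long as $\Lambda\le K\ln\gamma$, we have $C_{tt'}\le\gamma^{-2}$ for all $t'<t\le T_1$ with $\ln t\ge\sqrt\gamma$.*

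*Proof.* For $\delta\in(0,1/8)$, set

$$\rho=32K/\delta,\qquad \zeta=3+2/\delta+(1-7\delta)^{-\rho}.$$

As $\delta\to0$, the last term of $\zeta$ stays bounded, so $\zeta/\rho\to1/(16K)$. Fix $\delta$ with $\rho\ge16$ and $\zeta\le\rho/(8K)$. For real $t>1$, define the barrier

$$\varphi(t)=e^{\zeta\Lambda}\big(\gamma^{1/4}/\ln t\big)^\rho.$$

We claim that $C_{tt'}\le\varphi(t)$ for all $t'<t\le T_1$ at every depth. This holds strictly at the input. Suppose it holds at the current depth. We show that

$$\mathcal V(C)_{tt'}\le(\zeta-1)\varphi(t).\tag{12}$$

If $\varphi(t)\ge\delta/2$, this follows from $\mathcal V(C)_{tt'}\le1$.

Otherwise $\ln t>\gamma^{1/4}$, so $t$ is large and $\varphi(t/2)\le2\varphi(t)<\delta$. Lemma D.3 therefore applies to row $t$. Split the sum $\sum_{i,i'}p_{ti}p_{t'i'}C_{ii'}$ into the terms with $i\le t^{1-7\delta}$, the other terms with $i=i'$, and the rest. With Lemma D.1(c), this gives

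$$\mathcal V(C)_{tt'}\le2t^{-c}+\varphi(t^{1-7\delta})+\varphi(t).$$

Here $2t^{-c}\le(\ln t)^{-\rho}\le\varphi(t)$ and $\varphi(t^{1-7\delta})=(1-7\delta)^{-\rho}\varphi(t)$. This proves (12).

The $r_t$ are nondecreasing. So a clock increment $d\Lambda$ increases $C_{tt'}$ by at most $(\zeta-1)\varphi(t)\,d\Lambda$, and increases $\varphi(t)$ by at least $\zeta\varphi(t)\,d\Lambda$. The claim follows by induction for the Euler scheme, and by excluding a first contact time for the differential equation.

Finally, if $\ln t\ge\sqrt\gamma$ and $\Lambda\le K\ln\gamma$, then $\varphi(t)\le\gamma^{\zeta K-\rho/4}\le\gamma^{-2}$. ∎

### D.3 Statistics of late rows

From now on, set

$$n=\big\lceil e^{\gamma/\sqrt{\ln\gamma}}\big\rceil,\qquad N=n^2=e^{o(\gamma)}.$$

**Lemma D.5.** *Let $t>N$. Suppose $C$ has nonnegative entries and $C_{ii'}\le\gamma^{-2}$ whenever $i'<i$ and $n<i\le t$. Then, uniformly in $t$ and $C$ as $\gamma\to\infty$:*

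*(a) $p_{ti}\le2/t$ for all $i$;*

*(b) $(M_t)_{ii}=(j(\theta_t)+o(1))/t$ for $n<i\le t$, and the block of $M_t$ on $(n,t]$ has operator norm at most $(j(\theta_t)+o(1))/t$;*

*(c) $\mathbb E\|m_t\|^2=u(\theta_t)+o(1)$ and $\operatorname{tr}(M_tC)=j(\theta_t)+o(1)$.*

*If $\theta_t\ge1/2+\varepsilon$ for a fixed $\varepsilon>0$, every $o(1)$ above is $O(\gamma^{-2})$.*

*Proof.* Drop the row index, and let $B=(n,t]$. Let $\mathbb E^\circ$ denote expectation after setting to zero all logit correlations that involve a key in $B$. Under this law, the logits in $B$ are independent of each other and of the remaining logits. The covariance changes by at most $1/\gamma$. By Lemma D.2, the means of monomials of degree at most four change by a factor $1+O(1/\gamma)$.

Restricting the softmax to $B\cup\{i\}$ gives $\mathbb E^\circ a_i\le1/|B|$, which proves (a). Let $w=\sum_{i\le n}a_i$. Under both laws, its mean is at most $2n/t\le\gamma^{-2}$. Let $\tilde a=a|_B/(1-w)$ be the softmax over $B$, and put

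$$\tilde U=\mathbb E^\circ\|\tilde a\|^2,\qquad \tilde J=\mathbb E^\circ\|J(\tilde a)\|_F^2.$$

For $i,i'\in B$, expanding (8) gives

$$(JCJ)_{ii'}=P_{ii'}(a)+O(\gamma^{-2}+w)\,a_ia_{i'},\qquad P_{ii'}(a):=a_ia_{i'}\Big(\delta_{ii'}-a_i-a_{i'}+\sum_{l\in B}a_l^2\Big).$$

We have $P(\tilde a)=J(\tilde a)^2$ and $|P_{ii'}(a)-P_{ii'}(\tilde a)|=O(w)\tilde a_i\tilde a_{i'}$. Let $P^+$ be $P$ with its minus signs changed to plus signs. Comparing each monomial by Lemma D.2 yields

$$M_{ii'}=\mathbb E^\circ\big(J(\tilde a)^2\big)_{ii'}+O\Big(\mathbb E^\circ\big[\gamma^{-1}P^+_{ii'}(\tilde a)+(\gamma^{-2}+w)\tilde a_i\tilde a_{i'}\big]\Big).$$

Since $\sum_{i,i'}P^+_{ii'}(\tilde a)\le4\|\tilde a\|^2$, these error bounds sum to $O(\epsilon)$, where $\epsilon=\tilde U/\gamma+\gamma^{-2}$. By exchangeability under $\mathbb E^\circ$, each diagonal error is $O(\epsilon/t)$ and each off-diagonal error is $O(\epsilon/t^2)$. The error matrix therefore has operator norm $O(\epsilon/t)$.

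Exchangeability and $J(\tilde a)\mathbf1=0$ identify the main term:

$$\mathbb E^\circ J(\tilde a)^2=\frac{\tilde J}{|B|-1}\Big(I-\frac{\mathbf1\mathbf1^\top}{|B|}\Big).$$

Next, $\|m\|^2=\sum_{l\in B}a_l^2+O(\gamma^{-2}+w)$, so $\mathbb E\|m\|^2=\tilde U+O(\epsilon)$. The bound $|(JCJ)_{ii'}|\le4a_ia_{i'}$ gives

$$\operatorname{tr}(MC)=\sum_{i\in B}M_{ii}+O(\gamma^{-2})=\tilde J+O(\epsilon).$$

Parts (b) and (c) now follow from (2), and the last assertion follows from (3). ∎

## E Proofs for the End-to-End Gain

### E.1 Full attention

*Proof of Theorem 4.1.* By permutation symmetry, $\Sigma=r((1-c)I+c\mathbf1\mathbf1^\top)$. Likewise, $\Delta$ has a common diagonal entry $D$ and a common off-diagonal entry $D_\times$.

Let $\mathrm U=\mathbb E\|a_t\|^2$ and $\mathrm J=\mathbb E\|J_t\|_F^2$. Let $\mathrm U_\times$ and $\mathrm J_\times$ be the corresponding inner products for distinct rows. Up to a common shift, each row consists of independent logits of variance $\gamma_c=\gamma(1-c)$, and distinct rows have correlation $c$. Mehler's formula, Cauchy–Schwarz and direct expansion give

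$$1/T\le\mathrm U_\times\le1/T+c,\qquad0\le\mathrm J_\times\le\mathrm J\le\mathrm U,\qquad\mathrm J_\times\le2\mathrm U_\times.$$

Since $J_t\mathbf1=0$, the system (4) becomes

$$\begin{aligned}
r'&=c+(1-c)\mathrm U,\qquad (rc)'=c+(1-c)\mathrm U_\times,\\
rD'&=(1-\mathrm U)D_\times+\mathrm UD+\gamma_c\mathrm J\,[(1-c)D+D-D_\times],\\
rD_\times'&=(1-\mathrm U_\times)D_\times+\mathrm U_\times D+\gamma_c\mathrm J_\times[(1-c)D_\times+c(D-D_\times)],
\end{aligned}$$

where primes now denote $d/ds$. We have $D_\times\le D$ because $\Delta\succeq0$, and then $D_\times\ge0$ by the last equation.

**(a)** By (3), $\mathrm U\le T^{-\varepsilon}\le1/2$ at every depth, for some $\varepsilon>0$ and large $T$. Consider the Euler scheme, and let $g$ be the least number with $\Delta\le g\Sigma$ entrywise. By the displayed equations, one step multiplies $g$ by at most

$$1+2\eta\gamma T^{-\varepsilon}(1-c)/r.$$

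In the same step, as in Proposition E.1 of Anonymous (2026),

$$c^+-c=\frac{\eta(1-c)[c(1-\mathrm U)+\mathrm U_\times]}{r^+}\ge x\Big(c+\frac2T\Big),\qquad x:=\frac{\eta(1-c)}{2(1+\eta)r}\le\frac12.$$

Thus $\ln(c+2/T)$ increases by at least $x/2$. Since $c\le1$, the sum of $x$ over all layers is at most $2\ln(1+T/2)$. Consequently,

$$0\le\ln(\chi/\bar r)\le\ln g\le8(1+\eta)\gamma T^{-\varepsilon}\ln(1+T/2)\to0.$$

This bound does not involve $L$. Letting $\eta\to0$ gives the statement for the deep limit.

**(b)** From $(rc)'\le2c+1/T$ we get $c=O(1/T)$. Hence $\mathrm U_\times$ and $\mathrm J_\times$ are $O(1/T)$, and $D_\times'\le D_\times+O(\gamma/T)D$. Since $D$ is nondecreasing, $D_\times=O(\gamma/T)D$.

By (2), $r=1+u(1/\lambda)s+o(1)$ and $(\ln D)'=2\gamma\,(\kappa(1/\lambda,s)+o(1))$. Integrating over $[0,\tau]$ proves the claim. ∎

### E.2 The causal exponent

Fix $\tau$, and let $\gamma/\ln T\to\lambda$. The clock satisfies $\Lambda\le\tau$, so Lemmas D.4 and D.5 apply at every depth. In particular, $r_t=1+u(\theta_t)s+o(1)$ for $t>N$. By (11),

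$$\sum_{t\le N}D_t\le e^{o(\gamma)}.\tag{13}$$

For a sequence $\epsilon=\epsilon(\gamma)\to0$, define $y^\pm_t$ on $N<t\le T$ by $y^\pm_t(0)=1$ and

$$\frac{dy_t^\pm}{ds}=\gamma\big(\kappa(\theta_t,s)\pm\epsilon\big)_+y_t^\pm+\frac\gamma t\sum_{N<i<t}\Big(\frac{j(\theta_t)}{1+u(\theta_i)s}\pm\epsilon\Big)_+y_i^\pm.\tag{14}$$

**Lemma E.1** (Scalar reduction)**.** *For a suitable $\epsilon\to0$, we have $y_t^-\le D_t\le e^{o(\gamma)}y_t^+$, uniformly for $N<t\le T$ and $s\le\tau$.*

*Proof.* **Upper bound.** A PSD matrix with diagonal blocks $M_1,M_2$ is bounded above by $(1+\gamma)M_1\oplus(1+1/\gamma)M_2$. Apply this to $M_t$, split at index $n$. The first block is at most $(2/t)I$, by Lemmas D.1(b) and D.5(a). With Lemma D.5(b), we obtain

$$\gamma\operatorname{tr}(M_t\widetilde\Delta)\le\frac{4\gamma^2}t\sum_{i\le n}D_i+\frac\gamma t\big(j(\theta_t)+o(1)\big)\sum_{n<i\le t}\frac{D_i}{r_i}.\tag{15}$$

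The value term in (9) is at most $\frac2t\sum_{i\le t}D_i$, and the query term is given by Lemma D.5(c). By (13), all contributions from $i\le N$ total at most some $W=e^{o(\gamma)}$. The remaining value terms and the term $i=t$ of (15) can be absorbed into $\epsilon$.

So $D$ is a subsolution of the system for $y^+$ with an added source $W$. Since $y_t^+\ge1$, the vector $(1+Ws)y^+$ is a supersolution. This proves the upper bound.

**Lower bound.** Fix $i>N$, and let $f_t=a_{ti}(x_i-m_t)$, viewed as a function of $q_t$. It vanishes for $t<i$, and $\|f_t\|_2^2=(M_t)_{ii}$. By (10),

$$\mathcal K(e_ie_i^\top)_{tt'}=\gamma\sum_{k\ge0}C_{tt'}^{k+1}\langle f_t^{[k]},f_{t'}^{[k]}\rangle_{L^2}.$$

Each summand is a Schur product of PSD matrices and is supported on indices above $N$.

Put $k_0=\lceil\ln T/\ln\gamma\rceil$. For $k\ge k_0$, the entrywise power $(C_{tt'}^{k+1})_{t,t'>N}$ has off-diagonal entries at most $T^{-2}$. It therefore dominates $(1-1/T)I$. Dropping the lower degrees gives

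$$\mathcal K(e_ie_i^\top)\succeq\gamma(1-1/T)\,\mathrm{Diag}\Big(\sum_{k\ge k_0}\|f_t^{[k]}\|_2^2\Big)_t.$$

We have $\|f_t\|\le2a_{ti}$ pointwise and $\mathbb Ea_{ti}^{4/3}\le2/t$. By (10), the dropped mass is at most $4\cdot3^{k_0}(2/t)^{3/2}$. This is $o(1/t)$, because $3^{k_0}=e^{O(\gamma/\ln\gamma)}$ while $\sqrt t\ge n$. By Lemma D.5(b), the diagonal entry at each $t>i$ is therefore at least $\gamma(j(\theta_t)-o(1))_+/t$.

The operator $\mathcal Q$ maps $e_te_t^\top$ to $\gamma\operatorname{tr}(M_tC)\,e_te_t^\top$, and $\mathcal V$ preserves the PSD cone. Let $\Delta^-=\mathrm{Diag}(y^-)$, with zeros for $t\le N$. For a suitable $\epsilon\to0$,

$$\frac{d\Delta^-}{ds}\preceq(\mathcal V+\mathcal Q+\mathcal K)(R^{-1/2}\Delta^-R^{-1/2}),\qquad \Delta^-(0)\preceq I.$$

The PSD comparison principle gives $\Delta^-\preceq\Delta$. ∎

**Lemma E.2** (Path sum)**.** *For either sign, $\gamma^{-1}\ln\sum_{N<t\le T}y_t^\pm(\tau)\to\mathcal S(\tau,1/\lambda)$.*

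*Proof.* Denote the two bracketed coefficients of (14) by $b_t(s)$ and $b_{ti}(s)$. Iterating Duhamel's formula writes $\sum_ty_t(\tau)$ as a sum over nondecreasing step paths $t(s)$ in $(N,T]$, integrated over their jump times. A path has weight $\exp(\gamma\int b_{t(s)}(s)\,ds)$, times a factor $\gamma b_{ti}(s)/t$ for each jump $i\to t$.

**One block.** Consider a time interval of length $h$ on which all coefficients equal a constant $\kappa_0$. Suppose that jumps must land in a set $I$ above the starting position, and put $\mathcal H=\sum_{t\in I}1/t$. The total weight is

$$e^{\gamma\kappa_0h}\sum_{k\ge0}\frac{(\gamma\kappa_0h)^k}{k!}\,\sigma_k,\qquad \frac{(\mathcal H-k/N)_+^k}{k!}\le\sigma_k\le\frac{\mathcal H^k}{k!},$$

where $\sigma_k$ is the $k$th elementary symmetric function of $(1/t)_{t\in I}$. Suppose $\mathcal H=\gamma z+o(\gamma)$. Since $\sum_kx^k/(k!)^2\le e^{2\sqrt x}$, the total weight is at most

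$$\exp\big(\gamma[\kappa_0h+2\sqrt{\kappa_0hz}\,]+o(\gamma)\big).\tag{16}$$

For fixed $\kappa_0,h,z>0$, Stirling's formula shows that the single term $k=\lfloor\gamma\sqrt{\kappa_0hz}\rfloor\ge1$ attains (16).

**Upper bound.** Divide $[0,\tau]$ into intervals of fixed length $h$. Classify paths by the integers $\lfloor\ln t(lh)\rfloor$ at the grid times. There are only $e^{o(\gamma)}$ classes.

For one class, let $\theta(\cdot)$ be the linear interpolation of the values $\min\{\lfloor\ln t(lh)\rfloor/\gamma,\,1/\lambda\}$, and let $z_l$ be its increments. There are at most $e^{\gamma\theta(0)+o(\gamma)}$ starting tokens. Bound each interval by (16), taking $\kappa_0$ to be the largest coefficient available to the class on that interval.

The intervals with $z_l>\sqrt h$ have total length at most $\sqrt h/\lambda$. The coefficients are at most one and $\sum_lz_l\le1/\lambda$. By Cauchy–Schwarz, these intervals contribute $O(h^{1/4})$ to the sum of the brackets in (16).

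On every other interval, uniform continuity gives $\kappa_0\le\kappa(\theta(s),s)+\omega(h)+o(1)$, where $\omega(h)\to0$ as $h\to0$. The exponent of the class is therefore at most the objective (5) of $\theta(\cdot)$, plus $O(h^{1/4}+\sqrt{\omega(h)})+o(1)$. Let $\gamma\to\infty$, and then $h\to0$.

**Lower bound.** Since $y_t\ge1$, the lower limit is at least $1/\lambda$. This covers all paths with $\theta(0)\ge1/2$, on which $\kappa=0$. Any other path can be truncated at $1/2$ without changing its objective.

The objective is continuous in $W^{1,1}$. It therefore suffices to treat strictly increasing, piecewise linear paths with values in $(0,\min\{1/2,1/\lambda\})$, along which $\kappa>0$.

Take a fine partition $s_0<s_1<\cdots$ containing the breakpoints of such a path. Keep only the step paths that start in $I_0=(e^{\gamma\theta(0)-1},e^{\gamma\theta(0)}]$ and that, during $[s_{l-1},s_l]$, jump at least once and only into $I_l=(e^{\gamma\theta(s_{l-1})},e^{\gamma\theta(s_l)}]$.

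During that interval the position lies in $I_{l-1}\cup I_l$. Apply the matching lower bound for (16), with $\kappa_0$ the smallest coefficient there. Letting $\gamma\to\infty$ and then refining the partition recovers the objective of $\theta(\cdot)$. ∎

*Proof of Theorem 4.2.* We have $T\chi=\sum_tD_t(\tau)$. Combine (13) with Lemmas E.1 and E.2. ∎

### E.3 The causal threshold

*Proof of Theorem 4.3.* **(a)** The constant path $1/2$ shows that $\lambda_c\le2$. Because $\kappa$ vanishes for $\theta\ge1/2$, truncation gives

$$\mathcal S(\tau,b)=\max\{b,1/\lambda_c\}\qquad(b\ge1/2).\tag{17}$$

With Theorem 4.2, this gives the exponent for $\lambda_c<\lambda\le2$. For $\lambda>2$, the constant path $1/\lambda$ has objective greater than $1/\lambda$, so the exponent is positive.

Now let $\lambda<\lambda_c$. Choose $b\in(1/2,1/\lambda)$, and put $T_1=\lfloor e^{\gamma b}\rfloor$. Apply Theorem 4.2 and (17) to the first $T_1$ tokens. For some $\delta\in(0,1)$, this gives $\sum_{t\le T_1}D_t\le T^{1-\delta}$ at all $s\le\tau$.

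For $t>T_1$, we have $u(\theta_t)=j(\theta_t)=0$, and the errors in Lemma D.5 and in (15) are $O(\gamma^{-2})$. In particular, $r_t=1+o(1)$. Let $E_t=D_t-r_t$ be the diagonal of $\Delta-\Sigma\succeq0$. Equations (9), (13) and (15) give

$$E_t'\le\frac2t\sum_{i\le t}E_i+O(1/\gamma)\Big(D_t+\frac1t\sum_{i\le t}D_i\Big)+\frac{e^{o(\gamma)}}t.$$

Put $\psi_t=1/\gamma+T^{1-\delta}t^{\delta/2-1}$. Using $D_i\le E_i+1+\tau$, we obtain

$$E_t'\le E_t+\frac3t\sum_{T_1<i\le t}E_i+O(\psi_t).$$

Since $\frac1t\sum_{i\le t}\psi_i\le\frac2\delta\psi_t$, Grönwall's inequality for $\max_{t>T_1}E_t/\psi_t$ gives $E_t=O(\psi_t)$. The average of $\psi_t$ over $t\le T$ is $O(1/\gamma+T^{-\delta/2})$. The first $T_1$ tokens contribute at most $T^{-\delta}$ to $\chi$. Hence $\chi\to1$.

**(b)** For a path with values in $[0,1/2]$, put $\xi=1/2-\theta=(1-\mu^2)/2$. Then

$$\kappa=\frac\xi3\cdot\frac{2\mu}{(1+\mu)(1+(1-\mu)s)}\le\frac\xi3,\tag{18}$$

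and the second factor tends to one as $\xi\to0$, uniformly for $s\le\tau$. Define $v(s)\ge0$ by

$$3\big(v-\ln(1+v)\big)=\tau-s.$$

Thus $v(\tau)=0$ and $v'=-(1+v)/(3v)$. By the arithmetic–geometric mean inequality,

$$\frac\xi3+2\sqrt{-\frac{\xi\xi'}3}\le\frac\xi3+\frac\xi{3v}-v\xi'=-(v\xi)'.\tag{19}$$

Integrating shows that the objective is at most

$$\tfrac12+(v(0)-1)\,\xi(0).\tag{20}$$

Now $v(0)\le1$ exactly when $\tau\le3(1-\ln2)$. In that case, $\mathcal S(\tau,1/2)=1/2$.

Conversely, take $\xi=\varepsilon v/(1+v)$ for small $\varepsilon>0$. This path is admissible and satisfies $\xi'=-\xi/(3v^2)$, so equality holds in (19). By (18), its objective is $\frac12+(v(0)-1)\xi(0)+o(\varepsilon)$. This exceeds $1/2$ when $v(0)>1$ and $\varepsilon$ is small.

At $\tau=1$ we have $1<v(0)<1.0525$. So (20) also gives $\lambda_c(1)\ge2/v(0)>1.9$, as stated in Section 4.1.

**(c)** The lower bound is the objective of the constant path $\mu^2/2$. For the upper bound, note that $\kappa\le1/(3(1+s))$. Hence $\int\kappa\le x:=\frac13\ln(1+\tau)$, and Cauchy–Schwarz bounds the objective by $\frac12+x+2\sqrt{x/2}$. The asymptotic formula follows by letting $\tau\to\infty$ and then $\mu\uparrow1$.

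**(d)** Row $t$ contributes $\mathbb E\|a_t\|^2+\gamma\operatorname{tr}(M_tC)+\gamma\operatorname{tr}M_t$ to $T\chi^{\rm att}$. This is at most $1+2\gamma$ by Lemma D.1(b).

Fix $b\in(1/2,1/\lambda)$. The rows with $\theta_t\le b$ form a polynomially small fraction of all rows. For the other rows, Lemma D.5 gives $\mathbb E\|a_t\|^2\le\mathbb E\|m_t\|^2=O(\gamma^{-2})$, $\operatorname{tr}(M_tC)=O(\gamma^{-2})$ and $\operatorname{tr}M_t\le O(\gamma^{-2})+2n/t$. Each of these rows therefore contributes $O(1/\gamma)$. ∎

### E.4 Unscaled residuals

*Proof of Theorem 5.1.* Fix $\theta\in(0,1/2)$, and write $\mu=\mu(\theta)$ and $u=1-\mu>0$. Restrict attention to the first $T_1=\lfloor e^{\gamma\theta}\rfloor\le T$ tokens.

By Lemma D.1(a), every such token satisfies

$$r_t^{\ell+1}-r_t^\ell=\eta(1-\mathbb E\nu_t)\ge\eta u.$$

The clock is therefore at most $\sum_{\ell<L}\eta/(1+\eta u\ell)=O(\ln\gamma)$. So Lemmas D.4 and D.5 apply at every layer.

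For $T_1/2<t\le T_1$, they give $r_t^\ell\le(1+o(1))(1+\eta u\ell)$ and $\operatorname{tr}(M_tC)=\mu u/3+o(1)$. Keep only the query term of (9), and put $\ell_0=\lceil1/(\eta u)\rceil$. Then

$$D_t^{\ell+1}\ge D_t^\ell\Big(1+\frac{(\mu-o(1))\gamma}{3(\ell+\ell_0)}\Big).$$

We have $\ln(1+cx)\ge c\ln(1+x)$ for $c\in[0,1]$, and shifting the summation index loses at most $\ell_0\ln(1+\gamma)$. Summing $D_t^L$ over these tokens gives

$$\ln(T\chi)\ge\gamma\theta+(\mu-o(1))\sum_{\ell=1}^L\ln\Big(1+\frac\gamma{3\ell}\Big)-O(\ln\gamma).$$

Let $\gamma\to\infty$, and then $\theta\uparrow1/2$, so that $\mu\uparrow1$. ∎
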